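# Counting the Roots of the Propensity Equation in a Logistic–Normal Model with Data Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting with responses missing not at random requires an estimated propensity, which Bian, Yi and He (2025) obtain by solving the optimal estimating equation of Morikawa and Kim (2021). We ask how many roots this equation has. We consider a logistic propensity and a normal linear model for the respondents, with bounded features satisfying three nondegeneracy conditions. Identification rests on one bounded coefficient $\kappa_n$, such as that of an interaction or a shadow variable. With probability tending to one a root exists, even when $\kappa_n=0$. It is unique with probability tending to one if and only if $|\kappa_n|\sqrt{\log n}\to\infty$. For $\kappa_n\propto n^{-a}$ with $0<a<1/4$, the number of roots has an explicit limit law. For $a\ge1/4$, the number of roots divided by $\sqrt{\log n}$ tends in probability to $\{\sqrt2-2\sqrt{(1-2a)_+}\}/\pi$. For $0<a<1/2$, a simple rule selects the consistent root, while every other root makes the squared-error Buckley–James predictor diverge.

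## 1 Introduction

When responses are missing not at random (MNAR), a prediction method must be corrected for the way the observed responses were selected. Bian, Yi and He (2025) did this for boosting, using inverse propensity weighted and Buckley–James (BJ) loss functions. Both losses depend on a propensity, which is estimated by a root of the equation of Morikawa and Kim (2021). In the first simulation setting of Bian et al., the model is identified by one interaction coefficient. They exclude the value zero, citing Morikawa and Kim's finding that the computation then failed in nearly half of the runs. This leaves a basic question. As that coefficient shrinks, does the equation lose its root, keep it, or acquire others?

To our knowledge, existing theory does not answer this. Miao, Ding and Geng (2016) and Beppu et al. (2022) gave identification conditions, which concern the population. Morikawa and Kim proved consistency and efficiency in a fixed identified model. Bücker (2026) studied inference as the relevance of a shadow variable vanishes. The weak-identification theory of Stock and Wright (2000) uses compact parameter sets and identification strength of order $n^{-1/2}$. Multiple roots are a familiar concern (Small, Wang and Yang, 2000), but asymptotic counts are rare. The closest precedent we know is the Poisson limit of Reeds (1985) for the false maxima of the Cauchy location likelihood.

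In this paper, we count the roots over the whole parameter space, for a logistic propensity, normal respondents and bounded nondegenerate features. We find two thresholds for the identifying coefficient, both far above $n^{-1/2}$. Uniqueness is lost at $(\log n)^{-1/2}$. For power-law coefficients smaller than $n^{-1/4}$, the number of roots grows like $\sqrt{\log n}$. Without identification it is asymptotic to $\sqrt{2\log n}/\pi$.

The proofs begin with an exact reduction to a weighted logistic regression. Its weights are those of the random energy model (Derrida, 1981), whose Gaussian and Poisson regimes were described by Bovier, Kurkova and Löwe (2002). Kabluchko and Klimovsky (2014) found Gaussian analytic functions and Poisson zeta functions in their study of that model's complex zeros. Here the object is the set of real zeros of a nonlinear, implicitly defined function with a drift. We also borrow the limit of highly imbalanced logistic regression from Owen (2007), and the use of Hurwitz's theorem for real zeros from Iksanov, Kabluchko and Marynych (2016).

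Section 2 describes the model and the equation, and Section 3 gives the reduction. Section 4 states the results, and Section 5 verifies their conditions in two examples. Section 6 is a discussion. The proofs of the results in Sections 3 and 4 are in the Supplementary Materials.

## 2 Boosting Prediction with MNAR Data

### 2.1 Model and Data

Let $Y$ be the response, $X$ the covariates, and $R$ the indicator that $Y$ is observed. We observe $n$ independent copies of $(X,R,RY)$. Let $n_1=\sum_iR_i$.

Let $V=V(X)\in\mathbb R^d$ be a vector of features. Put $B=(1,V^\top)^\top$, with coordinates indexed by $0,\ldots,d$, and let $B^-$ be $B$ without its last coordinate. With $\pi(y,x)=\Pr(R=1\mid Y=y,X=x)$, the model is
$$
Y\mid X,R=1\sim N(\beta^\top B,\sigma^2),\qquad
\operatorname{logit}\pi(Y,X;\gamma)=\gamma_x^\top B^-+\gamma_yY. \tag{1}
$$
Let $\gamma^\circ$ be the true value of $\gamma$, and put $t_0=-\gamma_y^\circ$. By Bayes' rule,
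$$
\operatorname{logit}\Pr(R=0\mid X)=-\gamma_x^{\circ\top}B^-+t_0\beta^\top B+t_0^2\sigma^2/2\triangleq\theta^{\circ\top}B .
$$
Since $\theta_d^\circ=t_0\beta_d$, the model is identified exactly when $\kappa\triangleq\beta_d/\sigma$ is nonzero. We let $\kappa=\kappa_n$ depend on $n$. The law of $X$, the other coordinates of $\beta$, $\sigma$ and $\gamma^\circ$ stay fixed.

### 2.2 Estimating the Propensity

Let $\hat\beta$ and $\hat\sigma^2$ be the maximum likelihood estimators computed from the respondents, and let $\hat E(\cdot\mid X)$ denote expectation under $N(\hat\beta^\top B,\hat\sigma^2)$. Write $O=(1-\pi)/\pi$ and $S_0=\partial\log(1-\pi)/\partial\gamma$. The parametric estimating equation of Bian et al. (2025, Section 4.1) is
$$
\sum_{i=1}^n\left\{1-\frac{R_i}{\pi(Y_i,X_i;\gamma)}\right\}
\frac{\hat E(\pi^{-1}OS_0\mid X_i)}{\hat E(\pi^{-1}O\mid X_i)}=0. \tag{2}
$$
Let $N_n$ be the number of its distinct roots $\gamma\in\mathbb R^{d+1}$.

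The choice of root affects prediction directly. With $t=-\gamma_y$, the BJ loss replaces the loss of a nonrespondent by its expectation under $N(\hat\beta^\top B+t\hat\sigma^2,\hat\sigma^2)$. Take the squared error loss and a finite-dimensional space of learners containing the constants, such as additive splines. Boosting then targets the least squares fit to the responses completed by their fitted means. The average fitted value is
$$
\bar f(t)=n^{-1}\sum_{i=1}^n\hat\beta^\top B_i+t\hat\sigma^2(1-n_1/n). \tag{3}
$$

## 3 Implementation Details

For $t\in\mathbb R$, give respondent $i$ the weight
$$
w_i(t)=\exp\{t(Y_i-\hat\beta^\top B_i)-3t^2\hat\sigma^2/2\},
$$
and consider the weighted logistic log-likelihood
$$
\mathcal L_t(\theta)=-\sum_{R_i=0}\log(1+e^{-\theta^\top B_i})-\sum_{R_i=1}w_i(t)\log(1+e^{\theta^\top B_i}).
$$

**Proposition 1.** *Suppose that $\hat\sigma>0$, that $\hat\beta_d\ne0$, and that the convex hulls of $\{V_i:R_i=0\}$ and $\{V_i:R_i=1\}$ share an interior point. Then $\mathcal L_t$ has a unique maximizer $\hat\theta(t)$, which is real analytic in $t$. The map $\gamma\mapsto-\gamma_y$ is a bijection from the roots of (2) to the solutions of*
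$$
\hat\theta_d(t)=t\hat\beta_d. \tag{4}
$$
*The rest of the root is given by $\gamma_x^\top B^-=t\hat\beta^\top B+3t^2\hat\sigma^2/2-\hat\theta(t)^\top B$.*

Proposition 1 replaces a nonlinear system by a scalar search, each step of which is a concave maximization. It suggests the following procedure.

**Algorithm 1.**

1. Compute $\hat\beta$ and $\hat\sigma^2$.
2. Find the solution $\hat t$ of (4) with the smallest absolute value.
3. Recover $\hat\gamma$ from Proposition 1, and use it in the adjusted loss for boosting.

## 4 Theoretical Results

Assume that $V$ is bounded and not concentrated on a hyperplane. Let $K$ be the interior of the convex hull of its support, and let $P_1$ be the law of $V$ given $R=1$ when $\kappa=0$. The mean map
$$
\eta\longmapsto\frac{\int v\,e^{\eta^\top v}\,dP_1(v)}{\int e^{\eta^\top v}\,dP_1(v)}
$$
is an analytic diffeomorphism from $\mathbb R^d$ onto $K$ (Brown, 1986, Chapter 3). Let $\varphi:K\to\mathbb R$ be the last coordinate of its inverse. Let $m_0$ be the mean of $P_1$, so that $\varphi(m_0)=0$, and put $q(v)=\nabla\varphi(m_0)^\top(v-m_0)$.

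We use three conditions.

* **(C1)** $V$ is bounded and $\Pr(V\in K)=1$.
* **(C2)** For some $C$ and $\alpha\in(0,1]$, $\Pr(|e^\top V-b|\le\eta)\le C\eta^\alpha$ for all unit vectors $e$, real $b$ and $\eta>0$.
* **(C3)** $\Pr\{\varphi(V)=0\}=0$.

We first consider existence and uniqueness.

**Theorem 1.** *Assume model (1) and (C1)–(C3), and let $\kappa_n$ be any bounded sequence.*

*(a) $\Pr(1\le N_n<\infty)\to1$.*

*(b) $\Pr(N_n=1)\to1$ if and only if $|\kappa_n|\sqrt{\log n}\to\infty$.*

*(c) If $\kappa_n\sqrt{\log n}$ is bounded, then $\liminf_n\Pr(N_n\ge k)>0$ for every $k$.*

Thus, in large samples, the equation remains solvable even without identification. Uniqueness, however, is lost while $\kappa_n$ is still almost of constant order.

From now on let
$$
\kappa_n=\kappa_0n^{-a},\qquad\kappa_0\ne0,\quad 0<a\le\infty, \tag{5}
$$
where $a=\infty$ means $\kappa_n=0$. Put $u_*=1-\sqrt a$ for $a\le1/4$, and $u_*=\sqrt{(1/2-a)_+}$ for $a\ge1/4$.

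Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Independently, let $U_1,U_2,\ldots$ be independent with law $P_1$. Define
$$
G(u)=\begin{cases}
\sum_jq(U_j)\Gamma_j^{-u}, & 1/2<u\le1,\\[4pt]
\varphi\left(\sum_jU_j\Gamma_j^{-u}\big/\sum_j\Gamma_j^{-u}\right), & u>1.
\end{cases}
$$

**Theorem 2.** *Assume (1), (C1)–(C3) and (5) with $0<a<1/4$. Then*
$$
N_n\ \xrightarrow{d}\ 1+2J_++2J_-,
$$
*where $J_+$ and $J_-$ are independent and almost surely finite, and $J_\pm$ is distributed as the number of connected components of $\{u>u_*:\pm G(u)>0\}$.*

Once $a$ exceeds $1/4$, the count grows and obeys a law of large numbers.

**Theorem 3.** *Assume (1), (C1)–(C3) and (5) with $1/4\le a\le\infty$. Then*
$$
\frac{N_n}{\sqrt{\log n}}\ \xrightarrow{p}\ \frac{\sqrt2-2\sqrt{(1-2a)_+}}{\pi}.
$$

This limit does not depend on the dimension, the feature distribution or the true propensity. In particular, it also holds when the data are missing at random. The last result describes the consequences for prediction.

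**Corollary 1.** *Assume (1), (C1)–(C3) and (5) with $0<a<1/2$. Algorithm 1 satisfies $\hat\gamma\xrightarrow{p}\gamma^\circ$ and $\bar f(\hat t)-E(Y)\xrightarrow{p}0$. For each $\delta>0$, with probability tending to one, every other solution $t$ of (4) satisfies*
$$
|\bar f(t)-E(Y)|\ge(u_*-\delta)\,\sigma\Pr(R=0)\sqrt{2\log n}.
$$

## 5 Two Examples

The two simulation settings of Bian et al. (2025) have the form (1). We verify (C1)–(C3) when their normal covariates are truncated to a box, so that $X$ has a bounded positive density there.

**A shadow variable.** In their Setting 2, $V=X$, and the last covariate is absent from the propensity. Conditions (C1) and (C2) are immediate. Condition (C3) holds because the zero set of a nonconstant analytic function on $K$ is Lebesgue null.

**An interaction.** In their Setting 1, $V=(X_1,X_2,X_1X_2)^\top$. An affine function of $V$ is harmonic in $X$. If it is nonnegative on the box and vanishes at an interior point, it is identically zero. This proves (C1).

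For (C2), we may assume by symmetry that $|e_1|+|e_3|\ge1/2$. The coefficient of $X_1$ in $e^\top V$ is $e_1+e_3X_2$, whose modulus is at most $\sqrt\eta$ with probability $O(\sqrt\eta)$. Conditioning on $X_2$ gives (C2) with $\alpha=1/2$.

If (C3) failed, analyticity would give $\varphi(x_1,x_2,x_1x_2)\equiv0$. Every exponential tilt of the respondents' law by a linear function of $(X_1,X_2)$ would then have zero covariance. The cumulant generating function would be additive, so $X_1$ and $X_2$ would be independent among respondents. But the mixed derivative of their log density is a nonzero constant from the correlated normal law, plus a logistic term that is either zero or nonconstant. It cannot vanish identically, so (C3) holds.

## 6 Discussion

For $0<a<1/2$, the extra roots leave every compact set. Our results are therefore compatible with consistency theorems on compact parameter spaces. They show that an unconstrained search needs a rule for choosing among roots, and Algorithm 1 provides one.

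The growth in Theorem 3 is slow: $\sqrt{2\log n}/\pi$ is about $1.2$ at $n=1000$. The theorem should not be used as a numerical approximation at that size, and it does not predict the failure rate of a particular solver. We have not treated unbounded or discrete features, several identifying coefficients, or the kernel version of (2). At $a=1/4$ we obtain only $N_n=o_p(\sqrt{\log n})$, without the exact order.

## Supplementary Materials

### S.1 Proof of Proposition 1

Under (1), $S_0=-\pi\,(B^{-\top},Y)^\top$ and $O=\exp(-\gamma_x^\top B^-+tY)$. Put $\Omega=\hat E(O\mid X)$. Normal integration gives
$$
\hat E(OY\mid X)=\Omega(\hat\beta^\top B+t\hat\sigma^2),\qquad
\hat E(O^2\mid X)=\Omega^2e^{t^2\hat\sigma^2}.
$$
Define $\theta$ by $\theta^\top B=-\gamma_x^\top B^-+t\hat\beta^\top B+3t^2\hat\sigma^2/2$, so that $e^{\theta^\top B}=\Omega e^{t^2\hat\sigma^2}$. This is a bijection between vectors $\gamma$ and pairs $(t,\theta)$ with $\theta_d=t\hat\beta_d$. Since $\pi^{-1}=1+O$, the ratio in (2) equals
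$$
-\frac{(B^{-\top},\ \hat\beta^\top B+t\hat\sigma^2)^\top}{1+e^{\theta^\top B}}.
$$
The numerator is an invertible linear transform of $B$, because $\hat\beta_d\neq0$. Also $O_i=w_i(t)e^{\theta^\top B_i}$. Hence (2) is equivalent to
$$
\sum_iB_i\,\frac{1-R_i-R_iw_i(t)e^{\theta^\top B_i}}{1+e^{\theta^\top B_i}}=0, \tag{S1}
$$
which is $\nabla\mathcal L_t(\theta)=0$.

By the hull condition, no $\theta\ne0$ has $\theta^\top B_i\ge0$ for all nonrespondents and $\theta^\top B_i\le0$ for all respondents. So $\mathcal L_t$ tends to $-\infty$ along every ray. Its Hessian is negative definite. It therefore has a unique critical point, which is analytic in $t$ by the implicit function theorem. ∎

### S.2 Notation and Exponential Sums

We write "whp" for "with probability tending to one". Positive constants $c,C$ may change between lines.

Passing to subsequences, assume that $\kappa_n$ converges. A nonzero limit arises only in Theorem 1(a) and the "if" part of (b), whose proofs do not use (C3). In that case $P_1$ denotes the limiting respondents' law.

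Let $E_1$ be expectation given $R=1$ at sample size $n$, and define $\varphi_n,q_n,m_{0n}$ from that law. They converge to $\varphi,q,m_0$, locally uniformly with derivatives. The laws of $V$ given $R=0$ and given $R=1$ have densities bounded above and below with respect to the law of $V$. Hence the hypotheses of Proposition 1 hold whp, and (C2) holds for both conditional laws.

For respondents, put $\varepsilon_i=(Y_i-\beta^\top B_i)/\sigma$. These are standard normal and independent of the respondents' features. Let $\mathcal G$ be generated by all the $R_i$ and $R_i\varepsilon_i$. Given $\mathcal G$, the $V_i$ are independent, each with the law of $V$ given $R=R_i$. Define
$$
\lambda=\sqrt{2\log n},\qquad s=\sigma t=\lambda u,\qquad s_0=\sigma t_0,\qquad\xi=(\hat\beta-\beta)/\sigma,
$$
$$
Z(s)=\sum_{R_i=1}e^{s\varepsilon_i},\qquad g_i(s)=\frac{e^{s\varepsilon_i}}{Z(s)},\qquad
\tau(x)^2=\sum_{R_i=1}g_i(x)^2=\frac{Z(2x)}{Z(x)^2}\ge\frac1n,
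$$
where $x$ is real. Both $\xi$ and $\hat\sigma^2/\sigma^2-1$ are $O_p(n^{-1/2})$.

Set $v=s\xi$ and $\omega=n_1^{-1}Z(s)\exp\{-3s^2\hat\sigma^2/(2\sigma^2)\}$. Substituting $e^{\theta^\top B}=\omega^{-1}e^{(\theta^\circ+\Delta+v)^\top B}$ turns (S1) into
$$
\Psi(\Delta,v,\omega;s)\triangleq\frac1n\sum_iB_i\,
\frac{1-R_i-R_in_1g_i(s)e^{(\theta^\circ+\Delta)^\top B_i}}{\omega+e^{(\theta^\circ+\Delta+v)^\top B_i}}=0. \tag{S2}
$$
Let $\hat\Delta(s)$ be its unique real solution. Put $\vartheta(s)=\hat\theta_d(s/\sigma)$ and $\hat\kappa=\kappa_n+\xi_d$. Then $N_n$ is the number of real zeros of
$$
D_n(s)=\vartheta(s)-\hat\kappa s=\hat\Delta_d(s)-\kappa_n(s-s_0). \tag{S3}
$$

Fix $u_0\in(0,1)$ and $h\in(0,1]$, and let $\mathcal S=\{s\in\mathbb C:|\Re s|\le u_0\lambda,\ |\Im s|\le h\}$. Put
$$
\chi(u)=\tfrac12-u^2\quad(|u|\le\tfrac12),\qquad\chi(u)=(1-|u|)^2\quad(\tfrac12\le|u|<1).
$$
Thus $\chi(u_*)=a$ for $0<a\le1/2$. The next two lemmas are standard facts about the random energy model. We include short proofs.

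**Lemma 1.** *(a) Whp, $Z(s)=n_1e^{s^2/2}\{1+O(n^{-c})\}$ on $\mathcal S$. Consequently $|g_i(s)|\le Cg_i(\Re s)$ and $(\log Z)'(s)=s+o(1)$ there.*

*(b) Uniformly for $|u|\le u_0$, $\tau(\lambda u)=n^{-\chi(u)+o_p(1)}$. Uniformly for $|u|\le1/2$,*
$$
\max_ig_i(\lambda u)/\tau(\lambda u)\le n^{-(1-2|u|)^2/2+o_p(1)}.
$$

*(c) For each $u_1>0$, whp $c\lambda\le\operatorname{sign}(x)(\log\tau)'(x)\le2\lambda$ for $u_1\lambda\le|x|\le u_0\lambda$.*

*Proof.* For $1<p\le2$, independent centered real variables satisfy $E|\sum_i\zeta_i|^p\le2\sum_iE|\zeta_i|^p$ (von Bahr and Esseen, 1965). Conditionally on $n_1\asymp n$, this gives
$$
E\left|\frac{Z(s)}{n_1e^{s^2/2}}-1\right|^p\le Cn^{-(p-1)(1-pu^2)}\qquad(\Re s=\lambda u,\ |\Im s|\le3).
$$
Choose $p$ close to one and integrate over a rectangle slightly larger than $\mathcal S$. Its area is $O(\lambda)$. The sub-mean-value inequality, Markov's inequality and Cauchy's estimate give (a).

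Whp $\max_i|\varepsilon_i|\le\lambda$, and the extreme residuals are $\pm\lambda+o_p(1)$. On the real line, $\ell=\log Z$ is convex with $|\ell'|\le\lambda$. By (a), $\ell(\lambda u)/\log n\to1+u^2$ for $|u|<1$. For $|u|\ge1$ the limit is $2|u|$: the largest term gives the lower bound, and the bound on $\ell'$ gives the upper bound. Convexity makes the convergence locally uniform, and (b) follows.

Finally, $(\log\tau)'(x)=\ell'(2x)-\ell'(x)$. Part (c) follows from the monotonicity of $\ell'$ and from (a) with a larger $u_0$. ∎

Order the residuals as $\varepsilon_{(1)}>\varepsilon_{(2)}>\cdots$, with corresponding features $V_{(j)}$. Define
$$
z_{nj}=e^{\lambda(\varepsilon_{(j)}-\varepsilon_{(1)})},\qquad
A_n(u)=\sum_jz_{nj}^u,\qquad
S_n(u)=\sum_j(V_{(j)}-m_{0n})z_{nj}^u .
$$
Define $A$ and $S$ in the same way from $z_j=\Gamma_1/\Gamma_j$, $U_j$ and $m_0$. Lemma 1 gives
$$
A_n(u)=n^{(1-u)^2+o_p(1)}\qquad(0\le u\le u_0). \tag{S4}
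$$

**Lemma 2.** *$(z_{n2},V_{(1)},A_n,S_n)$ converges in distribution to $(z_2,U_1,A,S)$. The convergence is locally uniform on $\Re u>1$ for $A_n$, and on $\Re u>1/2$ for $S_n$. The corresponding objects for $-\varepsilon_i$ converge jointly to an independent copy.*

*Proof.* Let $\phi$ be the standard normal density, and define $b_n>0$ by $n_1\phi(b_n)=\lambda$. Then $b_n<\lambda$ and $b_n/\lambda\to1$. Given $n_1$, the points $\lambda(\varepsilon_i-b_n)$ have intensity
$$
\exp\{-yb_n/\lambda-y^2/(2\lambda^2)\}\longrightarrow e^{-y}.
$$
The Poisson limit theorem gives convergence of any fixed number of marked upper extremes, and independence from the lower extremes.

For $y\le0$ the intensity is at most $e^{-y}$. So for $b>1$, the expected sum of $e^{by}$ over points below $-M$ is $O(e^{-(b-1)M})$. Hence $\sum_{j>J}z_{nj}^b$ tends to zero in probability as $n\to\infty$ and then $J\to\infty$. This controls the tail of $A_n$. It also controls the conditional variance of the tail of $S_n$, and the sub-mean-value inequality makes that bound locally uniform. ∎

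### S.3 The Range $|u|<1$

Put
$$
H(\omega)=\Pr(R=1)\,E_1\frac{BB^\top e^{\theta^{\circ\top}B}}{\omega+e^{\theta^{\circ\top}B}},\qquad
k_s(B)=\frac{[H(e^{-s^2})^{-1}B]_d}{e^{-s^2}+e^{\theta^{\circ\top}B}},
$$
$$
T(s)=\frac1n\sum_{R_i=0}k_s(B_i)-\frac{n_1}{n}\sum_{R_i=1}g_i(s)k_s(B_i)e^{\theta^{\circ\top}B_i}.
$$
Given $\mathcal G$, every summand of $T$ is centered. Indeed, its mean is a multiple of the $(d,0)$ entry of $H^{-1}H$.

**Lemma 3.** *If $h$ is small enough, then whp $\hat\Delta$ extends analytically to $\mathcal S$, and uniformly there*
$$
|\hat\Delta(s)|\le C\lambda\tau(\Re s),\qquad\hat\Delta_d(s)=T(s)+O\{n^{-c}\tau(\Re s)\}. \tag{S5}
$$
*If also $|\Re s|\ge u_1\lambda$ for a fixed $u_1>0$, then*
$$
\hat\Delta_d(s)=-\sum_{R_i=1}g_i(s)q_n(V_i)+O\{n^{-c}\tau(\Re s)\}. \tag{S6}
$$

*Proof.* Regard $(\Delta,v,\omega)$ as free variables in a small complex neighborhood of $\{0\}\times\{0\}\times[0,1]$. There the denominators in (S2) stay away from zero, and $H(\omega)^{-1}$ is bounded. The derivative of $e^{-s^2}$ is bounded on $|\Im s|\le1$. So for small $h$, the point $(0,0,e^{-s^2})$ stays well inside this neighborhood.

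The population version of $\Psi$ is
$$
\bar\Psi(\Delta,v,\omega)=\Pr(R=1)\,E_1\frac{Be^{\theta^{\circ\top}B}(1-e^{\Delta^\top B})}{\omega+e^{(\theta^\circ+\Delta+v)^\top B}} .
$$
It vanishes at $\Delta=0$ for all $v$ and $\omega$, and $\partial_\Delta\bar\Psi(0,0,\omega)=-H(\omega)$.

Apply Hoeffding's inequality, given $\mathcal G$, to the respondent and nonrespondent sums. Their coefficient vectors have Euclidean norm at most $C\tau(\Re s)$. Take a union bound over a grid of polynomial size, and extend by the Lipschitz property. Whp $\Psi-\bar\Psi$ and its first derivatives in $(\Delta,v,\omega)$ are then uniformly $O\{\lambda\tau(\Re s)\}$. This is $O(n^{-c})$ by Lemma 1.

The actual values satisfy $|v|+|\omega-e^{-s^2}|=O(n^{-c})$. Therefore
$$
\Psi(0,v,\omega;s)=\Psi(0,0,e^{-s^2};s)+O\{n^{-c}\lambda\tau(\Re s)\}.
$$
For a small $c'>0$, the map $\Delta\mapsto\Delta+H(e^{-s^2})^{-1}\Psi$ is a contraction of the ball $|\Delta|\le n^{-c'}$, with constant $O(n^{-c'})$. Its fixed point is analytic in $s$ and real for real $s$. It thus extends $\hat\Delta$ and satisfies (S5).

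If $|\Re s|\ge u_1\lambda$, then $e^{-s^2}=O(n^{-c})$ and $n^{-1/2}\lambda=O\{n^{-c}\tau(\Re s)\}$. The same uniform bounds allow us to replace $e^{-s^2}$ by zero and to drop the nonrespondent sum. Since $[(E_1BB^\top)^{-1}B]_d=q_n(V)$, this gives (S6). ∎

The next lemma bounds the number of zeros in a short window. Fix $r\in(0,h]$. Consider the points $x\in(r/2)\mathbb Z$ whose discs $|s-x|\le r$ lie in $\mathcal S$. With $\Lambda(x)=\log Z(2x)$, put
$$
b_x=\Lambda(x+r)-2\Lambda(x)+\Lambda(x-r),\qquad
\rho_x=\log^+\sup_{|s-x|\le r}\frac{|\kappa_n(s-s_0)|}{\tau(\Re s)} .
$$

**Lemma 4.** *There are variables $W_x\ge0$ with $\Pr(W_x>w)\le Ce^{-cw}$ such that, whp for all these $x$, the number of zeros of $D_n$ in $[x-r/4,x+r/4]$ is at most $C(1+b_x+\rho_x+W_x)$. The constants do not depend on $r$.*

*Proof.* Work on the $\mathcal G$-measurable event on which the bounds of Lemma 1 hold, and set $W_x=0$ outside it. Put
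$$
F(s)=\frac{Z(s)}{Z(2x)^{1/2}}\exp\left\{-(s-x)\frac{\Lambda(x+r)-\Lambda(x-r)}{4r}\right\}.
$$
Then $F(x)\tau(x)=1$. Convexity of $\Lambda$ gives $|F(s)|\tau(\Re s)\le e^{b_x/4}$ on the disc. Also $E(|T(s)|^2\mid\mathcal G)\le C\tau(\Re s)^2$. By the sub-mean-value inequality,
$$
M_x=e^{-b_x/4}\sup_{|s-x|\le r/2}|F(s)T(s)|
$$
has bounded conditional second moment.

Next put $I_x=|T(x)-\kappa_n(x-s_0)|/\tau(x)$. Choose $c'\in(0,1/5)$ smaller than the exponent $c$ in (S5). We claim that
$$
\Pr(I_x\le\eta\mid\mathcal G)\le C\eta^{\alpha/2}\qquad(n^{-c'}\le\eta\le1). \tag{S7}
$$
If $\max_ig_i(x)/\tau(x)\le\sqrt\eta$, apply the Berry–Esseen inequality to the respondent sum. Its factors $k_x(B_i)e^{\theta^{\circ\top}B_i}$ are bounded, with variance bounded below, so (S7) follows.

Otherwise Lemma 1(b) forces $|x|>\lambda/4$, so $e^{-x^2}\le n^{-1/8}\le\sqrt\eta$. Then
$$
\Pr(R=1)k_x(B)e^{\theta^{\circ\top}B}=q_n(V)+O(\sqrt\eta).
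$$
Condition on all summands except the one with the largest weight. Condition (C2) now gives (S7).

There are $O(\lambda)$ grid points. By (S7), whp $I_x\ge n^{-c'}$ at all of them. Hence (S5) yields
$$
|F(x)D_n(x)|\ge I_x/2,\qquad
\sup_{|s-x|\le r/2}|FD_n|\le e^{b_x/4}(M_x+1+e^{\rho_x}).
$$
Apply Jensen's formula, and take $W_x=\log^+M_x+\mathbb 1(I_x\ge n^{-c'})\log^+(1/I_x)$. ∎

### S.4 Large Values of $|u|$

We state the results for positive $u$. The negative side is symmetric. Put
$$
m_n(u)=\sum_{R_i=1}g_i(\lambda u)V_i=m_{0n}+S_n(u)/A_n(u).
$$

**Lemma 5.** *(a) For fixed $M$, uniformly for $0.9\le u\le M$,*
$$
\hat\Delta_d(\lambda u)=-\varphi_n\{m_n(u)\}+O_p(n^{-1/3})=O_p(1).
$$
*The derivative in $u$ of the remainder is uniformly $o_p(1)$.*

*(b) For every $\delta>0$ there is an $M$ such that, for large $n$ and with probability at least $1-\delta$,*
$$
|\vartheta(s)-\theta_d^\circ+\varphi_n(V_{(1)})|+|s\vartheta'(s)|\le\delta\qquad\text{for all }s\ge M\lambda .
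$$

*Proof.* (a) By Lemma 2, $S_n=O_p(1)$ uniformly on the interval. Where $A_n$ is large, $m_n$ is therefore close to $m_{0n}$. Elsewhere it is a convex combination of features in which $V_{(1)}$ has weight $1/A_n$ bounded below. By (C1), with probability arbitrarily close to one, the whole path $m_n$ lies in a fixed compact subset of $K$.

For $u\ge0.9$, whp
$$
\omega\le\exp\{s\lambda-3s^2\hat\sigma^2/(2\sigma^2)\}\le n^{-1/2}.
$$
Also $v=O_p(\lambda n^{-1/2})$. Uniformly for real $\Delta$ in compact sets, (S2) gives
$$
\Psi=\Pr(R=1)\left\{E_1(Be^{-\Delta^\top B})-\binom1{m_n(u)}\right\}+O_p(\lambda n^{-1/2}).
$$
This expansion can be differentiated once in $\Delta$ or $u$, at the cost of a factor $O(\lambda^2)$ in the error. The main term has negative definite Jacobian in $\Delta$, and the last coordinate of its zero is $-\varphi_n(m_n)$. The implicit function theorem and the uniqueness of $\hat\Delta$ prove (a).

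(b) Repeat the substitution leading to (S2) with $\hat\varepsilon_i=\varepsilon_i-\xi^\top B_i$ in place of $\varepsilon_i$. This gives the same equation with weights $\hat g_i$, a value $\hat\omega$, and $v=0$. The last coordinate of its solution is $\vartheta-\theta_d^\circ$.

By Lemma 2, the gap $\varepsilon_{(1)}-\varepsilon_{(2)}$ has order $1/\lambda$, whereas $\xi=O_p(n^{-1/2})$. So whp each gap from the largest residual retains at least half its size. Using $ye^{-y}\le e^{-y/2}$, we obtain, for all $s\ge M\lambda$,
$$
1-\hat g_{(1)}(s)+s\sum_i|\hat g_i'(s)|\le3\sum_{j\ge2}z_{nj}^{M/4}.
$$
The right side tends to zero in probability as $n\to\infty$ and then $M\to\infty$. Moreover, $\hat\omega+s|\hat\omega'|\le Cs^2\hat\omega\to0$ uniformly on this range.

Thus the equation is uniformly close to $E_1(Be^{-\Delta^\top B})=(1,V_{(1)}^\top)^\top$, together with its Jacobian, and its derivative in $\log s$ is uniformly small. The implicit function theorem proves (b). ∎

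**Lemma 6.** *Fix $b\in(1/2,1)$. Almost surely, $G$ has constant nonzero sign near each of $b$, $1$ and $\infty$. It has finitely many zeros in $[b,\infty)$, all simple.*

*Proof.* Put $Q(u)=\nabla\varphi(m_0)^\top S(u)$. It is analytic on $\Re u>1/2$, and equals $\Gamma_1^uG(u)$ for $u\le1$. Since $q(U_1)$ has no atoms, $Q$ is almost surely nonzero at any fixed point. As $u\downarrow1$, we have $A(u)\to\infty$ and
$$
A(u)G(u)=A(u)\varphi\{m_0+S(u)/A(u)\}\longrightarrow Q(1).
$$
As $u\to\infty$, $G(u)\to\varphi(U_1)$, which is nonzero by (C3). Analyticity on either side of $1$ now gives finitely many zeros.

At any zero, $\partial G/\partial\Gamma_j\ne0$ for some $j$. For $u<1$ this holds because $q(U_j)\ne0$. For $u>1$ it holds because $\nabla\varphi$ never vanishes and the $U_j$ affinely span $\mathbb R^d$.

Fix $j$ and condition on everything except $\Gamma_j$, whose conditional law has a density. Where $\partial G/\partial\Gamma_j\ne0$, the zero set is covered by countably many smooth graphs $\Gamma_j=\psi(u)$. A multiple zero requires $\Gamma_j$ to be a critical value of one such $\psi$. By Sard's theorem this has probability zero. ∎

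### S.5 Proof of Theorem 1

Lemmas 3 and 5 give $\sup_{s\in\mathbb R}|\vartheta(s)|=O_p(1)$. Since $\hat\kappa\ne0$, whp $D_n$ has infinite limits of opposite signs at $\pm\infty$. It is analytic, so (a) follows.

Suppose $|\kappa_n|\lambda\to\infty$. On $|u|\ge0.9$, whp $|\hat\kappa s|>|\vartheta(s)|$. On $|u|\le0.9$, Lemma 3 and Cauchy's estimate give $|\hat\Delta_d|+|\hat\Delta_d'|=O(n^{-c})=o(|\kappa_n|)$. By (S3), $D_n$ is strictly monotone there and changes sign near $s_0$. Hence $N_n=1$ whp.

Now suppose $\kappa_n\lambda$ is bounded, and fix $k\ge3$. By Lemma 5, there is a constant $C_k$ such that whp
$$
|D_n(\lambda l)+\varphi_n\{m_n(l)\}|\le C_k,\qquad l=2,\ldots,k.
$$
The function $\varphi$ takes every real value. Choose $\mu_l\in K$ with $(-1)^l\varphi(\mu_l)>C_k+1$. We may take each $\mu_l$ to be an average of $J$ support points, with a common $J$.

For a large integer $p$, form a configuration whose $l$th group repeats those $J$ points $p^{k^2-l^2}$ times, each with $z=p^{-2(k-l)}$. The total of $z^u$ over this group is
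$$
Jp^{(k-u)^2-(l-u)^2}.
$$
So group $l$ dominates at $u=l$, and the weighted mean there is close to $\mu_l$.

With positive probability, the first pairs $(z_j,U_j)$ are arbitrarily close to this configuration, and the sum of $z_j^2$ over the remaining points is arbitrarily small. By Lemma 2, the values $D_n(\lambda l)$ alternate in sign with probability bounded away from zero. This gives at least $k-2$ roots and proves (c). Applying (c) along a subsequence proves the "only if" part of (b). ∎

### S.6 Proof of Theorem 2

We divide the line into ranges, using a small $\delta>0$ and a large $M$. Steps 2–5 hold for every $a\in(0,\infty]$.

*Step 1: $|u|\le u_*-\delta$, for $a<1/2$.* Here $\chi(u)\ge a+c$. Lemmas 1 and 3 and Cauchy's estimate give $|\hat\Delta_d|+|\hat\Delta_d'|=o_p(|\kappa_n|)$. Whp there is exactly one zero $\hat s$ in this range, and $\hat s\xrightarrow{p}s_0$. At both ends of the range, $D_n$ has the sign of $-\kappa_ns$.

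*Step 2: compact subintervals of $(\max\{u_*,1/2\},1)$.* For real $u$, $A_n(u)\tau(\lambda u)=A_n(2u)^{1/2}=O_p(1)$. For complex $u$, $|A_n(u)|\le A_n(\Re u)$. Multiply (S6) by $A_n$. The error is $O_p(n^{-c})$ in the strip, so its derivative in $u$ also tends to zero. By Lemma 2,
$$
A_n(u)\hat\Delta_d(\lambda u)\xrightarrow{d}-Q(u)\quad\text{in }C^1\text{ on compact subsets of }(1/2,1). \tag{S8}
$$
On the present range, $(1-u)^2<a$. By (S4), $A_n\kappa_n(s-s_0)$ and its derivative tend to zero. Hence $A_nD_n\xrightarrow{d}-Q$ in $C^1$.

*Step 3: $|u-1|\le\delta$.* Take $\delta^2<\min(a,1/3)$. On this range,
$$
A_n(1+\delta)\le A_n(u)\le n^{\delta^2+o_p(1)}.
$$
The lower bound converges in distribution to $A(1+\delta)$, which tends to infinity as $\delta\downarrow0$. On the event that $|S_n|/A_n$ is uniformly small, Lemma 5(a) and Taylor's formula give
$$
A_nD_n=-\nabla\varphi_n(m_{0n})^\top S_n+O(|S_n|^2/A_n)+o_p(1).
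$$
Since $Q(1)\ne0$, the probability of a zero here tends to zero as $n\to\infty$ and then $\delta\downarrow0$.

*Step 4: $1+\delta\le u\le M$.* Lemmas 2 and 5(a) give $D_n(\lambda u)\xrightarrow{d}-G(u)$ in $C^1$.

*Step 5: $u\ge M$.* Here $\theta_d^\circ\to0$. By Lemma 5(b) and (C3), outside an event of arbitrarily small probability, $\vartheta$ is bounded, has the sign of $-\varphi(V_{(1)})$, and satisfies $|s\vartheta'|<|\vartheta|$. Then $\vartheta(s)/s$ is strictly monotone and tends to zero. So $D_n$ has at most one zero, and it has one exactly when its sign at $M\lambda$ differs from that of $-\hat\kappa$.

*Step 6: $|u-u_*|\le\delta$, for $a<1/4$.* Now $u_*\in(1/2,1)$. With probability close to one, $Q$ has no zero here. By (S8), the logarithmic derivative in $u$ of $A_n\hat\Delta_d$ is then bounded in probability. That of $A_n\kappa_n(s-s_0)$ equals $\lambda^2\{u-1+o_p(1)\}$, which tends to $-\infty$. The ratio of the two functions is therefore strictly monotone. So $D_n$ has one zero if its signs at the endpoints differ, and none otherwise.

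Let $a<1/4$, and first take $\kappa_0>0$. Then $\hat\kappa>0$ whp. The convergences above hold jointly, by Lemma 2. By Lemma 6, $C^1$ convergence preserves the number of zeros in Steps 2 and 4.

On the positive side, $D_n$ is negative at $u_*-\delta$, then follows the sign pattern of $-G$, and is negative at infinity. It thus has two zeros for each component of $\{u>u_*:G(u)<0\}$. On the negative side, it has two zeros for each positive component of an independent copy of $G$. If $\kappa_0<0$, the two sides exchange roles. Add the zero from Step 1, and let $\delta\downarrow0$ and $M\to\infty$. ∎

### S.7 Proof of Theorem 3

Now $u_*\le1/2$. By Steps 2–5 and Lemma 6, the range $|u|\ge1/2+\delta$ contains $O_p(1)$ zeros. If $a<1/2$, Step 1 handles $|u|\le u_*-\delta$. For the remaining ranges we use Lemmas 3 and 4 with $u_0=3/4$.

*The boundary ranges.* Consider an interval of half-length $\delta\lambda$ centered at $\pm u_*\lambda$ or $\pm\lambda/2$. Cover it by the windows of Lemma 4, with $r=\sqrt\delta$. There are $O(\delta\lambda/r)$ of them. We have $b_x\le r\{\Lambda'(x+r)-\Lambda'(x-r)\}$ and $|\Lambda'|\le2\lambda$. Telescoping gives $\sum_xb_x\le Cr\lambda$.

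If $a\ge1/2$, then $\rho_x\le C$. Indeed, $\tau(x)\asymp n^{-1/2}e^{x^2/2}$ for $|x|\le\lambda/4$, and Lemma 1(b) applies beyond that.

If $a<1/2$, the interval stays a fixed multiple of $\lambda$ away from zero. By Lemma 1(c), the logarithm of
$$
\varrho(x)=|\kappa_n(x-s_0)|/\tau(x)
$$
decreases in $|x|$ at a rate between $c\lambda$ and $3\lambda$. There are three kinds of windows.

* If $\varrho>C\lambda$ throughout the window, it contains no zero, by (S5).
* If $\varrho\le1$ on $[x-r,x+r]$, then $\rho_x\le C$.
* Every other window is centered within $r$ of the interval $\{1\le\varrho\le C\lambda\}$, whose length is $o(1)$. The number of these windows is bounded independently of $r$, and each has $\rho_x\le Cr\lambda+C\log\lambda$.

In both cases, whp the number of zeros is bounded by a variable with expectation at most
$$
C(\delta\lambda/r+r\lambda)+o(\lambda)=2C\sqrt\delta\,\lambda+o(\lambda).
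$$
So the boundary ranges contribute nothing to $N_n/\lambda$ as $n\to\infty$ and then $\delta\downarrow0$. This completes the case $a=1/4$.

*The Gaussian range.* Let $a>1/4$ and $u_*+\delta\le|x|/\lambda\le1/2-\delta$. Here $\chi(x/\lambda)\le a-c$, so the drift $\kappa_n(s-s_0)$ is negligible relative to $\tau$. With $\sigma_q^2=E_1q_n(V)^2$, define for $|\zeta|<h$
$$
Y_x(\zeta)=-\frac{Z(x+\zeta)\,e^{-2x\zeta-\zeta^2/2}}{\sigma_qZ(2x)^{1/2}}\,D_n(x+\zeta).
$$
By (S6), and by Lemma 1(a) with $u_0$ close to one,
$$
Y_x(\zeta)=\frac{e^{-2x\zeta-\zeta^2/2}}{\sigma_qZ(2x)^{1/2}}\sum_{R_i=1}q_n(V_i)e^{(x+\zeta)\varepsilon_i}+o_p(1)
$$
uniformly. Given $\mathcal G$, the summands are independent and centered. Their largest coefficient tends to zero, by Lemma 1(b). For real $\zeta,\zeta'$, the conditional covariance of the sums at $x$ and $x'$ is
$$
\{1+o_p(1)\}\exp\{\zeta\zeta'-(x-x')(\zeta-\zeta')-(x-x')^2/2\}.
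$$
The conditional second moments are bounded on the disc, which gives tightness as analytic functions. By Lindeberg's theorem, along any sequence of centers, $Y_x$ converges in distribution to
$$
Y(\zeta)=\sum_{k\ge0}\frac{\eta_k\zeta^k}{\sqrt{k!}},
$$
where the $\eta_k$ are independent standard normal variables. If $|x-x'|\to\infty$, the two limits are independent.

On the real line, $e^{-\zeta^2/2}Y(\zeta)$ is stationary with covariance $e^{-(\zeta-\zeta')^2/2}$. Its zeros are almost surely simple, and Rice's formula gives them intensity $1/\pi$ (Cramér and Leadbetter, 1967). By Hurwitz's theorem, exactly one zero of a nearby analytic function lies close to each simple real zero. For $Y_x$ this zero is real, because $Y_x$ is real on the real axis.

Take $r=h$ in Lemma 4. The counts in its windows converge in distribution, uniformly over the centers, to a variable with mean $h/(2\pi)$. Counts in distant windows are asymptotically independent. Chebyshev's inequality gives a law of large numbers for the counts truncated at any fixed level. In this range $b_x=O(1)$ and $\rho_x=0$, so the exponential tails in Lemma 4 remove the truncation.

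The range has total length $2(1/2-u_*-2\delta)\lambda$. Letting $\delta\downarrow0$, we obtain
$$
N_n/\lambda\xrightarrow{p}(1-2u_*)/\pi,
$$
which is the assertion. ∎

### S.8 Proof of Corollary 1

By Step 1 of Section S.6, whp Algorithm 1 selects $\hat t=\hat s/\sigma$, and $\hat t\xrightarrow{p}t_0$. At $\hat s$, both $\hat\Delta$ and $v$ tend to zero, and $\omega\to e^{-s_0^2}$. Hence $\hat\theta(\hat t)-\theta^\circ\xrightarrow{p}(s_0^2,0,\ldots,0)^\top$. The formula in Proposition 1 now gives $\hat\gamma\xrightarrow{p}\gamma^\circ$.

Under (1), $E(Y)=E(\beta^\top B)+t_0\sigma^2\Pr(R=0)$. So (3) gives $\bar f(\hat t)-E(Y)\xrightarrow{p}0$. Step 1 also shows that whp every other solution has $\sigma|t|>(u_*-\delta/2)\lambda$. Substituting this into (3) proves the last assertion. ∎
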